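\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lrassumption}{Assumption}
\renewcommand{\thelrassumption}{LR\arabic{lrassumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\bop}{\mathcal{T}}
\newcommand{\grid}{\mathbb{G}}
\newcommand{\hub}{\mathsf{h}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tb}[1]{\medskip\noindent\textbf{#1}}

\title{The Price of a Global Clock:\\ Policy Learning by $Q$-Learning with Markovian Samples}
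\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many Markovian samples $Q$-learning needs to output an
$\varepsilon$-optimal greedy policy when its learning rate depends only on the iteration number
(a global clock). Let $H$ be the effective horizon and $d_0$ a lower bound on the visitation
probabilities. For small $\varepsilon$ and $d_0$, the answer is
$\widetilde\Theta(H^{9/2}/(d_0\varepsilon^2))$. The lower bound holds for every deterministic
schedule, and a geometrically decaying schedule attains it. The best published upper bound known
to us has $H^6$. Normalizing the geometric schedule by empirical visitation frequencies lowers
$H^{9/2}$ to $H^4$, so visit counts give a polynomial advantage in discounted reinforcement
learning. The upper bounds rest on an approximate convexity of the iterates in time, which we
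prove by comparing the algorithm with time-dilated copies of itself.
\end{abstract}

\section{Introduction}

$Q$-learning \citep{watkins} estimates the optimal action values of a Markov decision process
(MDP) from a single trajectory $X_t=(S_t,A_t)$. At each step it changes only the visited entry:
\begin{equation}
q_{t+1}(X_t)=q_t(X_t)+\alpha_t\Bigl(r(X_t)+\gamma\max_a q_t(S_{t+1},a)-q_t(X_t)\Bigr).
\tag{$Q$-learning}\label{eq:q}
\end{equation}
The learning rate $\alpha_t$ follows a \emph{global clock} if it is a deterministic function of
$t$. We call it \emph{count-based} if it also uses the number of visits to $X_t$.

\citet{qian} prove almost sure rates and maximal concentration for \eqref{eq:q} with a global
clock. They single out this form because it is the one used in practice, and they regard counts
mainly as a convenience for proofs. They also observe that what one deploys is the greedy policy,
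and they pass from values to policies through the inequality of \citet{singh}. Together, these
two remarks raise a question. \emph{Does giving up the counts make the learned policy worse?}

Existing results for discounted MDPs suggest that it does not. Both forms converge, and the best
known sample complexity of \eqref{eq:q} for estimating \emph{values} is attained by a constant
learning rate \citep{li}. We show that for \emph{policies} it does. Table~\ref{tbl} summarizes
the results, with $H=1/(1-\gamma)$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
 & Output & Learning rate & Samples $\times\,d_0\varepsilon^2$\\\hline
\citet{li} & values & global & $\widetilde O(H^4)$\\\hline
\citet{li} with \citet{singh} & policy & global & $\widetilde O(H^6)$\\\hline
Theorem~\ref{thm:lower} & policy & any global & $\Omega(H^{9/2})$\\\hline
Theorem~\ref{thm:upper} & policy & global & $\widetilde O(H^{9/2})$\\\hline
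Theorem~\ref{thm:upper} & policy & count-based & $\widetilde O(H^4)$\\\hline
\end{tabular}
\caption{\label{tbl}Sample complexity of \eqref{eq:q} on one Markovian trajectory. Burn-in terms
that do not grow polynomially in $1/\varepsilon$ are omitted.}
\end{table}

\tb{Contributions.}
(1) We prove that every global schedule needs order $H^{9/2}/(d_0\varepsilon^2)$ samples in the
worst case. The schedule may be non-monotone and may be tuned to $H$, $d_0$ and the length of the
run. (2) We give a global schedule that matches this bound up to logarithms. (3) We show that a
count-based version of that schedule needs only $\widetilde O(H^4/(d_0\varepsilon^2))$ samples,
and it requires no knowledge of the MDP.

\tb{Technical Innovation.}
The lower bound uses a delay line. A path of about $H$ frequently visited states passes values
backward with a delay whose relative spread is $H^{-1/2}$. After $T$ steps, the entry at the head
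of the path therefore reports an average of samples taken in one short window. The length of the
path selects among about $\sqrt H$ disjoint windows. Whatever the schedule, one of them contains
at most about $T/\sqrt H$ steps. A self-loop turns the resulting error into a policy loss that is
$H$ times larger.

For the upper bounds we control the Bellman residual, which measures how fast the iterates are
still moving. We approximate the algorithm by a diffusion and run copies of it slightly faster
and slightly slower, with the same noise. By Gaussian concentration, these copies stay close to
the diffusion at a later and an earlier time. Convexity of the Bellman operator then bounds second
differences in time from below. The error in this bound is a small multiple of the oscillation
that we want to estimate, so an induction over scales closes.

\tb{Notations.}
$\norm{\cdot}$ is the maximum norm. Inequalities and squares of vectors are entrywise. The letters
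$C$ and $c$ denote positive universal constants that may change from line to line, and
$\widetilde O,\widetilde\Theta$ hide logarithms.

\section{Main Results}

Consider a finite MDP with set $\fX$ of state-action pairs, rewards $r\in[0,1]^\fX$, transition
kernel $P$ and horizon $H=1/(1-\gamma)\ge2$. Action sets may depend on the state. Actions are
drawn from a fixed behavior policy $\mu$. We take $q_0\in[0,H]^\fX$ and $\alpha_t\in(0,1]$, so
$q_t\in[0,H]^\fX$ for all $t$. Write $q^*,V^*$ for the optimal values and $q^\pi,V^\pi$ for the
values of a policy $\pi$. After $T$ steps the algorithm outputs any policy $\pi_T$ that is greedy
for $q_T$, and its loss is
\[
\Loss(\pi_T)=\norm{V^*-V^{\pi_T}}.
\]

\begin{assumption}\label{as:chain}
The chain $\{X_t\}$ is irreducible and aperiodic. Its stationary distribution satisfies
$\min_x d_\mu(x)\ge d_0$. From every initial pair, the law of $X_{\tmix}$ is within $1/4$ of
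$d_\mu$ in total variation.
\end{assumption}

\begin{theorem}[Lower Bound for Every Global Clock]\label{thm:lower}
There are universal constants $C,c>0$ with the following property. Let $H\ge C$,
$d_0\le cH^{-5/2}$ and $T\ge1$, and let $\alpha_0,\dots,\alpha_{T-1}\in(0,1]$ be deterministic.
Then there are an MDP with at most $CH$ states and at most two actions per state, a behavior
policy and an initial state such that Assumption~\ref{as:chain} holds with $\tmix\le CH$, and
\eqref{eq:q} started from $q_0=0$ satisfies
\[
\Pr\Biggl(\Loss(\pi_T)\ge c\min\Bigl\{1,\sqrt{\frac{H^{9/2}}{d_0T}}\Bigr\}\Biggr)\ge c.
\]
\end{theorem}

Section~\ref{sec:lower} contains the proof. Both upper bounds use the geometric schedule
\[
\beta_t=T^{-t/T}\ln T,\qquad 0\le t\le T.
\]

\begin{lrassumption}[Global clock]\label{lr1}
$\alpha_t=\min\{1,K\beta_t/d_0\}$, where
$\min\{\sqrt H,\max_xd_\mu(x)/d_0\}\le K\le\sqrt H$.
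\end{lrassumption}

\begin{lrassumption}[Count-based]\label{lr2}
$\alpha_t=\min\{1,\beta_t/\hat d_t(X_t)\}$, where $\hat d_t(x)=\#\{k\le t:X_k=x\}/(t+1)$.
In this case we set $K=1$.
\end{lrassumption}

The choice $K=\sqrt H$ is always allowed in Assumption~\ref{lr1}.

\begin{theorem}[Upper Bounds]\label{thm:upper}
There are universal constants $C_0,C$ with the following property. Let Assumption~\ref{as:chain}
and either Assumption~\ref{lr1} or Assumption~\ref{lr2} hold. Let $\delta\in(0,1/2)$ and
$\ell=\ln(T/\delta)$, and suppose that
\begin{equation}\label{eq:burn}
d_0T\ge C_0H^7\tmix^2\ell^4 .
\end{equation}
Then, with probability at least $1-\delta$,
\[
\Loss(\pi_T)\le C\ell^4\sqrt{\frac{KH^4}{d_0T}} .
\]
\end{theorem}

Section~\ref{sec:upper} contains the proof.

\begin{corollary}[The Price of a Global Clock]\label{cor}
Let $H\ge C$, $d_0\le cH^{-5/2}$, $\tmix\ge CH$, $\delta<c$ and
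$\varepsilon\le cH^{-3/2}/\tmix$. Require that $\Pr(\Loss(\pi_T)>\varepsilon)\le\delta$, from
$q_0=0$, on every instance satisfying Assumption~\ref{as:chain}. The least $T$ for which some
global schedule meets this requirement is
\[
\widetilde\Theta\Bigl(\frac{H^{9/2}}{d_0\varepsilon^2}\Bigr).
\]
The learning rate of Assumption~\ref{lr2} meets it with
$T=\widetilde O(H^4/(d_0\varepsilon^2))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bounds, apply
Theorem~\ref{thm:upper} with $K=\sqrt H$ and $K=1$. The condition on $\varepsilon$ gives
$H^4/\varepsilon^2\ge H^7\tmix^2$, so \eqref{eq:burn} costs only logarithms.
\end{proof}

\tb{Source of the gap.}
A global clock estimates values with $\widetilde O(H^4/(d_0\varepsilon^2))$ samples \citep{li}.
Theorem~\ref{thm:lower} therefore also shows that, under a global clock, policies are strictly
harder to learn than values. The cause is uneven visitation. If all the $d_\mu(x)$ are within a
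constant factor of $d_0$, then Assumption~\ref{lr1} allows $K=O(1)$ and gives $H^4$.

\tb{Scope and limitations.}
We have not optimized the burn-in \eqref{eq:burn}, which is why Corollary~\ref{cor} concerns
small $\varepsilon$. Both learning rates use the length $T$ of the run. Assumption~\ref{lr2} uses
the time as well as the count. We make no claim about rates that depend on the count alone, and
we prove no lower bound for count-based rates. All results concern the last iterate.

\section{Related Works}

\noindent\textbf{Global and Count-Based Learning Rates.}
\citet{szepesvari} and \citet{evendar} analyze asynchronous $Q$-learning with counts. For a
global clock, \citet{qian} obtain pathwise guarantees, and \citet{liu}, \citet{agrawal} and
\citet{chandak} give further rates and tail bounds for contractive stochastic approximation.
These works bound the distance to the fixed point. The choice of clock is known to matter for
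average-reward algorithms, where it can decide whether they converge to the intended limit
\citep{chen,antrobius}. To our knowledge, Corollary~\ref{cor} is the first separation in
worst-case sample complexity for discounted $Q$-learning that holds against every global schedule.

\tb{Values and Policies.}
The closest earlier result is due to \citet{li}. They obtain $\norm{q_T-q^*}\le\varepsilon$ from
$\widetilde O(H^4/(d_0\varepsilon^2)+H\tmix/d_0)$ samples, and they prove lower bounds of order
$H^4$ for specific families of schedules. \citet{peng} replaces mixing times by hitting times.
The inequality $\Loss(\pi_T)\le2H\norm{q_T-q^*}$ of \citet{singh} turns $H^4$ into $H^6$. With a
generative model, other algorithms learn policies at the minimax rate $H^3$
\citep{sidford,agarwal,zurek}. Self-loops are the standard way to make a greedy policy amplify
errors \citep{singh,williams,scherrer}, and we use one for that purpose.

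\tb{Proof Techniques.}
Several of our ingredients are known. Geometric schedules improve the last iterate of stochastic
gradient descent \citep{ge}, and \citet{bonnerjee} study decay-to-zero schedules for the values
learned by $Q$-learning. Lemma~\ref{lem:basic}(iii) is a form of the total variance bound of
\citet{azar}. Subtracting a filtered noise process is standard \citep{tsitsiklis,bravo}. Our
reduction to a diffusion sums Markovian noise over blocks, as in the skeleton iterates of
\citet{qian}, with a separate block length for each pair. Without noise, residual bounds for
averaged nonexpansive iterations are due to \citet{baillon} and \citet{cominetti}. Bounding time
derivatives by rescaling time goes back to \citet{benilan}. The dyadic recursion in
Section~\ref{sec:three} is modeled on the sewing lemma \citep{gubinelli,feyel}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

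Fix the schedule and put
\[
\Sigma=\frac{d_0}{H}\sum_{t<T}\alpha_t,\qquad
\varepsilon=c_0\min\Bigl\{1,\sqrt{\frac{H^{9/2}}{d_0T}}\Bigr\}.
\]
We use universal constants $B$ (large), $b\le1/8$ (small) and $D\ge2/b$ (large), chosen in this
order. The small constant $c_0$ and the constants of the theorem are chosen last.

We build two instances with a common layout. The trajectory starts at a \emph{hub} $\hub$. A
\emph{corridor} is a deterministic path of $\lceil2H\rceil$ single-action states that leads to the
hub. An action called \emph{leave} moves to the start of the corridor, and an action called
\emph{stay} is a self-loop. Unspecified rewards are zero. Since $q_0=0$, induction along the
corridor gives
\begin{equation}\label{eq:corridor}
q_t(s,\text{leave})\le e^{-2}\max_{k\le t}\max_aq_k(\hub,a).
\end{equation}

In both instances the trajectory exits the hub with probability $p$ per step, where $pH$ is as
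small as we wish. From any state it reaches the hub in expected time at most $CH$. Call a time
\emph{idle} if the trajectory is then at the most frequent pair of the hub. Started from the hub,
a given time is idle with probability at least $1-CpH$. From any start, a given time after $CH$
steps is idle with probability at least $7/8$. Hence $\tmix\le CH$. The mean time between exits
from the hub is at most $2/p$. So a pair that is visited $k$ times between exits, on average, has
stationary probability at least $kp/2$.

\subsection{Slow Schedules}

The first instance rules out schedules that do not forget $q_0$.

\begin{lemma}\label{lem:slow}
There is an instance as in Theorem~\ref{thm:lower} on which
$\Loss(\pi_T)\ge He^{-16\Sigma}/8$ with probability at least $1/2$.
\end{lemma}

See Appendix~\ref{app:slow} for the proof. We may now assume that
\begin{equation}\label{eq:fast}
e^{-16\Sigma}\le8\varepsilon/H,\qquad\text{and in particular }\Sigma\ge1 .
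\end{equation}

\subsection{A Delay Line}

Put $p=Dd_0\sqrt H$ and $M(t)=p\sum_{k=t}^{T-1}\alpha_k$. By \eqref{eq:fast},
$M(0)=DH^{3/2}\Sigma\ge4H$. For an integer $m\in[1,H]$, consider the window
\[
\fW=\{t<T:|M(t)-m|\le B\sqrt H\}.
\]
Each time lies in at most $2B\sqrt H+1$ of these $\lfloor H\rfloor$ windows. We can therefore fix
$m$ such that
\begin{equation}\label{eq:window}
|\fW|\le6BT/\sqrt H .
\end{equation}

Besides the hub and the corridor, the second instance has states $s_0,\dots,s_m$ and two
\emph{rooms} $+$ and $-$.
\begin{itemize}
\item The hub has one action. It leads to $s_0$ with probability $p$ and otherwise to the hub.
\item At $s_j$ with $j<m$, the action \emph{go} leads to $s_{j+1}$. At $s_m$, it leads to each
room with probability $1/2$.
\item At $s_0$ one may also stay, with reward $\frac34\gamma^{m+1}-\varepsilon/H$. The behavior
policy stays with probability $b/\sqrt H$.
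\item At $s_m$ one may also leave. The behavior policy goes with probability $1/\sqrt H$.
\item In a room, the behavior policy stays or leaves with equal probability. Staying pays $1$ in
room $+$ and $1/2$ in room $-$.
\end{itemize}
The rewards lie in $[0,1]$ because $\gamma^{m+1}\ge1/8$. Every pair has stationary probability at
least $pb/(2\sqrt H)\ge d_0$.

Write $x_{-1}=(s_0,\text{stay})$, $x_j=(s_j,\text{go})$ and $x_\pm=(\pm,\text{stay})$. Let
$\pi^\circ$ go at every $s_j$ and stay in the rooms. It earns $\frac34\gamma^{m+1}H$ from $s_0$,
and staying at $s_0$ forever earns $\varepsilon$ less. It thus suffices to show that
$q_T(x_{-1})>q_T(x_0)$ with constant probability.

We trace these two entries backward in time. Declare each time $t$ \emph{active} with probability
$\alpha_t$, independently of everything else. The \emph{walker from $(x,t')$} starts at the pair
$x$ and scans $t=t'-1,t'-2,\dots,0$. If $t$ is active and $X_t$ is its current pair, it moves to
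$(S_{t+1},\pi^\circ(S_{t+1}))$. Let $w_t$ and $w'_t$ be the probabilities, given the trajectory,
that the walkers from $(x_0,T)$ and from $(x_{-1},T)$ leave $x_m$ at time $t$. When $X_t=x_m$,
let $\varsigma_t=\pm1$ be the sign of the room entered.

\begin{lemma}\label{lem:linear}
There is a random variable $\mathcal E\ge0$ with $\E\,\mathcal E\le\varepsilon/(64H)$ such that
\[
q_T(x_{-1})-q_T(x_0)\ge
\frac{\gamma^{m+1}H}{4}\sum_{t<T:\,X_t=x_m}(\gamma w'_t-w_t)\varsigma_t-\frac\varepsilon H-\mathcal E .
\]
\end{lemma}

\begin{lemma}\label{lem:timing}
Let $t'\le T$ be deterministic with $M(t')\le H$. With probability at least $0.999$, the walker
from $(x_0,t')$ leaves $x_m$ at a time $t$ with $|M(t)-M(t')-m|\le B\sqrt H$.
\end{lemma}

Appendices~\ref{app:linear} and~\ref{app:timing} contain the proofs.

\subsection{Completing the Proof}

Lemma~\ref{lem:timing} with $t'=T$ gives $\E\sum_{t\in\fW}w_t\ge0.999$.

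Next let $t'$ be the largest time with $M(t')\ge3B\sqrt H$, so that $M(t')\le4B\sqrt H\le H$.
Since $\Pr(X_t=x_{-1})\le2pb/\sqrt H$, the walker from $(x_{-1},T)$ moves at some time $t\ge t'$
with probability at most $8Bb\le0.001$. If it does not, it never overtakes the walker from
$(x_0,t')$, because two walkers at the same pair move together. By Lemma~\ref{lem:timing}, with
probability at least $0.999$ the latter leaves $x_m$ only when $M(t)\ge m+2B\sqrt H$. Hence
$\E\sum_{t\in\fW}w'_t\le0.002$.

By \eqref{eq:window}, the expected number of visits to $x_m$ in $\fW$ is at most
$p|\fW|/\sqrt H\le6BDd_0T/\sqrt H$. Markov's inequality now shows that, with probability at least
$1/2$, there are at most $24BDd_0T/\sqrt H$ such visits and
$\sum_{t\in\fW}(w_t-\gamma w'_t)\ge1/2$. On this event, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:variance}
\sum_t(\gamma w'_t-w_t)^2\ge\frac{\sqrt H}{96BD\,d_0T}.
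\end{equation}

Condition on the trajectory with the two rooms identified. This determines the weights $w_t,w'_t$,
while the signs $\varsigma_t$ remain independent and uniform. By symmetry and the Paley--Zygmund
inequality, a weighted sum of such signs is at least half its standard deviation with probability
at least $3/32$. So, by \eqref{eq:variance}, with probability at least $3/64$ the first term in
Lemma~\ref{lem:linear} is at least $cH^{5/4}/\sqrt{d_0T}$. This exceeds $3\varepsilon/H$ if $c_0$
is small. Since $\Pr(\mathcal E>\varepsilon/H)\le1/64$, we get $q_T(x_{-1})>q_T(x_0)$ with
probability at least $1/32$. This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $\bop$ be the Bellman optimality operator and let $R(q)=\bop q-q$ be the residual. For a
policy $\pi$, let $P_\pi(x,(s',a'))=P(s'|x)\pi(a'|s')$. Let $\sigma^2(x)$ be the variance of
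$\gamma V^*(s')$ for $s'\sim P(\cdot|x)$. Appendix~\ref{app:aux} collects the standard facts that
we need about these objects.

By \eqref{eq:burn}, all of $H,\tmix,\ell,|\fX|,1/d_0$ are at most $T$, and we may assume that
$\ell$ is large. An estimate holds \emph{with high probability} if, for any fixed $k$, it fails
with probability at most $\delta T^{-k}$ once its constant is large enough. We intersect
polynomially many such events without comment.

\subsection{A Diffusion Approximation}

The two learning rates are treated together. Put $g(x)=1$ under Assumption~\ref{lr1} and
$g(x)=d_0/d_\mu(x)$ under Assumption~\ref{lr2}. The relative speed of the pair $x$ is
$\lambda(x)=g(x)d_\mu(x)/d_0$. In both cases $g\le1$, $1\le\lambda\le T$, $1\le K\le\sqrt H$, and
\begin{equation}\label{eq:dichotomy}
\max_x\lambda(x)\le K\qquad\text{or}\qquad H\le K^2 .
\end{equation}
Let $\Lambda=\operatorname{diag}(\lambda)$ and
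$\mathsf S=\operatorname{diag}(\sqrt{g\lambda}\,\sigma)$, and define
\[
a_0=\frac{\ln T}{d_0T},\qquad U=8H\ell,\qquad a(u)=a_0\min\{K+|u|,U\},\qquad
\eta=H\sqrt{a_0\ell}.
\]
We work on scales $j=0,\dots,J$, where $J=\lceil\log_2T\rceil$. With $\zeta=\ell^{-2}$, put
\[
h_j=2^j,\qquad n_j=4^j\lceil4K/\zeta^2\rceil,\qquad\phi_j=\eta\sqrt{n_j},
\]
and let $M_j$ be the least power of two that is at least $2Kn_j$. These definitions give
\begin{equation}\label{eq:scales}
\frac{h_j}{n_j}\le\frac{\zeta}{\sqrt{M_j}},\qquad
\zeta\Bigl(\frac{\sqrt{M_j}}K+1\Bigr)\le5h_j\le n_j,\qquad
h_j^2K\ell\le n_j,\qquad \log_2M_j\le C\ell .
\end{equation}
For a standard Brownian motion $B$ in $\mathbb R^\fX$, let $z$ solve
\begin{equation}\label{eq:sde}
\mathrm dz(u)=\Lambda R(z(u))\dd u+\sqrt{a(u)}\,\mathsf S\dd B(u),\qquad z(-n_J)=q^* .
\end{equation}
The time $u=0$ corresponds to the end of the run. Positive times serve only the analysis.

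\begin{lemma}\label{lem:coupling}
The trajectory and $B$ can be coupled so that, with high probability,
$\norm{q_T-z(0)}\le CH\ell^4/\sqrt{d_0T}$.
\end{lemma}

See Appendix~\ref{app:coupling} for the proof. We bound $R(z(0))$ through the oscillations
\[
\omega_j=\sup\bigl\{\norm{z(u)-z(v)}:\ u,v\in[-n_j,n_j],\ |u-v|\le h_j\bigr\}.
\]

\subsection{Dilated Copies}

Fix a time $s$ and a number $\theta$ with $|\theta|\le1/2$, and write $v_\theta=v+\theta(v-s)$.
For $v\ge s$, define two processes driven by the same Brownian motion as $z$:
\begin{align*}
\mathrm dz^{s,\theta}(v)&=(1+\theta)\Lambda R(z^{s,\theta}(v))\dd v
+\sqrt{(1+\theta)a(v_\theta)}\,\mathsf S\dd B(v),& z^{s,\theta}(s)&=z(s),\\
\mathrm d\xi^{s,\theta}(v)&=-(1+\theta)\Lambda\xi^{s,\theta}(v)\dd v
+\bigl(\sqrt{(1+\theta)a(v_\theta)}-\sqrt{a(v)}\bigr)\mathsf S\dd B(v),&\xi^{s,\theta}(s)&=0 .
\end{align*}
Given the past up to time $s$, the vector $z^{s,\theta}(v)$ has the same law as $z(v_\theta)$.
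The process $\xi^{s,\theta}$ filters the difference between the noises of $z^{s,\theta}$ and $z$.

Let $\grid=T^{-20}\mathbb Z$. For $j<J$, call $(s,\theta,v)$ \emph{$j$-admissible} if
\begin{itemize}
\item $s\in\grid$, $-2n_j\le s\le v\le n_j$ and $|\theta|(v-s)\le5h_j$, and
\item either $|\theta|=\zeta/\sqrt m$ with $m\in\{1,2,4,\dots,M_j\}$, or $|\theta|=h/n_j$ with
$h\in\grid\cap[0,h_j]$.
\end{itemize}
In that case $v_\theta\in[-2n_j,2n_j]$.

\begin{lemma}\label{lem:good}
With high probability, all of the following hold.
\begin{enumerate}
\item[(i)] On $[-n_J,n_J]$ we have $\norm{z-q^*}\le CH\eta\sqrt U$, and $z$ oscillates by at most
$\eta$ between consecutive points of $\grid$.
\item[(ii)] $\norm{R(z(u))}\le C(\omega_j+\phi_j)$ whenever $j\le J$ and $|u|\le n_j-1$.
\item[(iii)] For every $j$-admissible $(s,\theta,v)$ and every pair $x$,
\[
\norm{z^{s,\theta}(v)-z(v_\theta)}\le C\phi_j,\qquad
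|\xi^{s,\theta}(v,x)|\le C\eta\,\frac{\sigma(x)}H\Bigl(\theta^2n_j+\frac{h_j^2}{K+|v|}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:good} for the proof. From here on, the Brownian path is fixed in this event.

\subsection{Approximate Convexity in Time}\label{sec:three}

The next lemma is the main step.

\begin{lemma}\label{lem:three}
For $j<J$, $u_0\in\grid\cap[-n_j,n_j]$ and $h\in\grid\cap[0,h_j]$,
\[
z(u_0+h)+z(u_0-h)-2z(u_0)\ge-C\Bigl(\phi_j+\frac{\omega_{j+1}}{\ell}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $n,M,\phi$ for $n_j,M_j,\phi_j$, and put $s_0=u_0-n$. Let $\pi_v$ be greedy for $z(v)$,
with ties broken in a fixed order.

\emph{Step 1: a backward walker.}
For $u\in[s_0,u_0]$, let $\E^\theta_{u,x}$ refer to a process $Z$ that starts at the pair $x$ at
time $u$ and runs backward in time. At a pair $y$, its clock rings at rate $(1+\theta)\lambda(y)$.
At a ring at time $v$, it is killed with probability $1-\gamma$ and otherwise moves according to
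$P_{\pi_v}(y,\cdot)$. Functions of a killed walker are zero. The walker \emph{halts} when it is
killed or reaches time $s_0$. Its \emph{age} grows at rate $\lambda(Z_v)+K$. Let $\rho_m$ be the
time at which it halts or reaches age $m$, whichever it meets first. For $1\le m\le\infty$, define
\[
G^\theta_m(u,x)=\E^\theta_{u,x}\int_{\rho_m}^u\lambda(Z_v)\,R(z(v))(Z_v)\dd v .
\]
Note that $u-\rho_m\le m/K$. The expected number of moves up to $\rho_m$ is at most $2m$. The
expected total number of moves is at most $\min\{2n\max\lambda,H\}$. Using either alternative in
\eqref{eq:dichotomy}, we obtain
\begin{equation}\label{eq:moves}
\E^\theta_{u,x}\#\{\text{moves}\}\le M,\qquad
\E^\theta_{u,x}\sum_{\text{moves}}\frac1{K+|v|}\le CK\ell,\qquad
\E^\theta_{u,x}\sum_{\text{moves}}\sigma^2(y)\le2H^2 .
\end{equation}
Here $v$ is the time of a move and $y$ is its destination. The last bound follows by applying
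Lemma~\ref{lem:basic}(iii) at each ring.

\emph{Step 2: two consequences of convexity.}
Let $(s,\theta,u)$ be $j$-admissible, with $s_0\le s\le\rho_m$ surely and
$|\theta|\le\zeta/\sqrt{\min\{m,M\}}$. Put $\xi=\xi^{s,\theta}$ and $w=z^{s,\theta}-z-\xi$. Then
$w$ is continuously differentiable. Since $\pi_v$ is greedy for $z(v)$, we have
$R(z^{s,\theta})-R(z)\ge(\gamma P_{\pi_v}-I)(w+\xi)$. Hence
\[
\dot w\ge(1+\theta)\Lambda(\gamma P_{\pi_v}-I)w+(1+\theta)\Lambda\gamma P_{\pi_v}\xi
+\theta\Lambda R(z).
\]
The first matrix on the right is the generator of $Z$. Dynkin's formula gives
\[
w(u,x)-\E^\theta_{u,x}w(\rho_m,Z_{\rho_m})\ge\theta G^\theta_m(u,x)
+\E^\theta_{u,x}\sum_{\text{moves up to }\rho_m}\xi(v,y).
\]
By Lemma~\ref{lem:good}(iii), the Cauchy--Schwarz inequality, \eqref{eq:moves} and
\eqref{eq:scales}, the last term has absolute value at most
$C\eta(\zeta^2n+h_j^2K\ell)^{1/2}\le C\phi$. Also $\norm\xi\le C\phi$ on $[s,u]$. We use this in
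two ways.

First take $m\in\{1,2,4,\dots,M\}$, $\theta=\pm\zeta/\sqrt m$ and
$s=\max\{s_0,\lfloor u-m/K\rfloor\}$. This is admissible by \eqref{eq:scales}. For $v\in[s,u]$ we
have $\norm{w(v)}\le\norm{z(v_\theta)-z(v)}+C\phi\le3\omega_{j+1}+C\phi$. So, with
$\Phi=C(\omega_{j+1}+\phi)$,
\begin{equation}\label{eq:onesided}
\theta G^\theta_m(u,x)\le\Phi\qquad\text{for all $(u,x)$ and both signs }\theta=\pm\zeta/\sqrt m .
\end{equation}
By Lemma~\ref{lem:good}(ii), we may also assume that
$\bar R:=\sup_{v\in[s_0,u_0]}\norm{R(z(v))}\le\Phi$.

Second take $m=\infty$, $u=u_0$, $s=s_0$ and $\theta=\pm h/n$. Since $w(s_0)=0$, the terminal term
vanishes. Lemma~\ref{lem:good}(iii) then gives
\begin{equation}\label{eq:shift}
z(u_0\pm h)-z(u_0)\ge\pm\frac hn\,G^{\pm h/n}_\infty(u_0,\cdot)-C\phi .
\end{equation}
It remains to show that $G^\theta_\infty$ depends only weakly on $\theta$.

\emph{Step 3: a dyadic recursion.}
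Stop the walker at $\rho_m$. The relative entropy of its law under $\E^0$ with respect to its law
under $\E^\theta$ is at most $(\theta-\ln(1+\theta))m\le\theta^2m$. By Pinsker's inequality, every
bounded functional $F$ of the stopped walker satisfies
\begin{equation}\label{eq:pinsker}
|\E^\theta_{u,x}F-\E^0_{u,x}F|\le2|\theta|\sqrt m\,\sup|F| .
\end{equation}
Let $Q^\theta_mf(u,x)=\E^\theta_{u,x}[f(\rho_m,Z_{\rho_m});\ \text{not halted}]$, and let norms be
suprema over $(u,x)$. The strong Markov property gives
$G^\theta_{2m}=G^\theta_m+Q^\theta_mG^\theta_m$. Therefore
\[
G^\theta_{2m}-G^0_{2m}=(I+Q^\theta_m)(G^\theta_m-G^0_m)+(Q^\theta_m-Q^0_m)G^0_m .
\]
Let $\Gamma$ be the largest of $\bar R$ and the numbers $\norm{G^0_m}/\sqrt m$ for
$m\in\{1,2,4,\dots,M\}$. It is finite. By \eqref{eq:pinsker},
\[
\norm{G^\theta_1-G^0_1}\le2|\theta|\Gamma,\qquad
\norm{G^\theta_{2m}-G^0_{2m}}\le2\norm{G^\theta_m-G^0_m}+2|\theta|\Gamma m .
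\]
With $L=2+\log_2M\le C\ell$, induction yields
\begin{equation}\label{eq:sewing}
\norm{G^\theta_m-G^0_m}\le|\theta|\,\Gamma Lm,\qquad m\in\{1,2,4,\dots,M\}.
\end{equation}
Now use \eqref{eq:onesided}, giving $\theta$ the sign of $G^0_m(u,x)$. Together with
\eqref{eq:sewing}, this yields $\zeta\norm{G^0_m}/\sqrt m\le\Phi+\zeta^2L\Gamma$. Since
$\zeta L\le1/2$ and $\bar R\le\Phi$, it follows that
\begin{equation}\label{eq:Gamma}
\Gamma\le2\Phi/\zeta .
\end{equation}

\emph{Step 4: conclusion.}
A walker that reaches age $M$ without halting has $\int\lambda(Z_v)\dd v>Kn$. This is impossible
if $\max\lambda\le K$. Otherwise $H\le K^2\le Kn$, and the walker is killed at rate at least
$\lambda(Z_v)/(2H)$. In both cases $\norm{Q^\theta_M}\le e^{-1/2}\le2/3$. From
$G^\theta_\infty=G^\theta_M+Q^\theta_MG^\theta_\infty$ we get
$\norm{G^0_\infty}\le3\Gamma\sqrt M$. Then \eqref{eq:pinsker} and \eqref{eq:sewing} give
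\[
\norm{G^\theta_\infty-G^0_\infty}
\le3\bigl(|\theta|\Gamma LM+2|\theta|\sqrt M\,\norm{G^0_\infty}\bigr)\le C|\theta|\Gamma LM .
\]
Add the two inequalities in \eqref{eq:shift}. The terms $\pm(h/n)G^0_\infty$ cancel. By
\eqref{eq:scales} and \eqref{eq:Gamma}, the remainder is at least
\[
-C(h/n)^2\Gamma LM-C\phi\ge-C\zeta L\Phi-C\phi .
\]
Since $\zeta L\le C/\ell$, the lemma follows.
\end{proof}

\subsection{Completing the Proof}

Let $u,v\in\grid\cap[-n_j,n_j]$ with $|u-v|\le h_j$. Lemma~\ref{lem:three}, centered at $u$, gives
\[
2(z(u)-z(v))\le z(2u-v)-z(v)+C(\phi_j+\omega_{j+1}/\ell)\le(1+C/\ell)\,\omega_{j+1}+C\phi_j .
\]
The same holds with $u$ and $v$ exchanged. Lemma~\ref{lem:good}(i) extends the bound to points
outside $\grid$. Dividing by $h_{j+1}=2h_j$, we get
\[
\frac{\omega_j}{h_j}\le\Bigl(1+\frac C\ell\Bigr)\frac{\omega_{j+1}}{h_{j+1}}+C\eta\sqrt{n_0}.
\]
There are $J\le C\ell$ scales, and $\omega_J/h_J\le CH\eta\sqrt U/T\le C\eta$. Hence
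$\omega_0\le C\ell\eta\sqrt{n_0}$. Since $n_0\le5K\ell^4$ and $\eta\le H\ell/\sqrt{d_0T}$,
Lemma~\ref{lem:good}(ii) gives
\[
\norm{R(z(0))}\le CH\ell^4\sqrt{\frac K{d_0T}} .
\]
The map $R$ is $2$-Lipschitz, so by Lemma~\ref{lem:coupling} the same bound holds for
$\norm{R(q_T)}$. Finally, $\Loss(\pi_T)\le2H\norm{R(q_T)}$ by Lemma~\ref{lem:basic}(i). This
proves Theorem~\ref{thm:upper}.\qed

\section{Conclusion}

At high accuracy, the greedy policy of $Q$-learning with the best global schedule has worst-case
horizon dependence $H^{9/2}$, and visit counts reduce this to at most $H^4$. Three questions
remain open here: the true burn-in, the best exponent for learning rates that depend on the count
alone, and the effect of a behavior policy that changes during learning.

\appendix

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

Let $\Delta=e^{-16\Sigma}/8$ and $\rho=\gamma-\Delta\ge1/4$. The instance consists of the hub, the
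corridor and one room $+$. At the hub, staying pays $\rho$, and the action \emph{go} leads to the
room. The behavior policy goes with probability $p=2d_0$. In the room it stays, with reward $1$,
or leaves, with equal probability. Every pair has stationary probability at least $p/2=d_0$. Since
$V^*(\hub)\ge\gamma H$, a policy that stays at the hub has loss at least $H\Delta$.

Let $S=\sum_{t<T}\alpha_t$. Let $S_\hub$ and $S_+$ be the parts of this sum at visits to
$(\hub,\text{stay})$ and to $(+,\text{stay})$. Let $\Pi_\hub$ and $\Pi$ be the corresponding
products of $1-\alpha_t/H$. We have $\E(S-S_\hub)\le CpHS\le S/40$ and $\E S_+\le pS$. So, with
probability at least $1/2$, both $S_\hub\ge0.9S$ and $S_+\le8d_0S$. On this event,
\[
\Pi\ge e^{-2S_+/H}\ge8\Delta,\qquad \Pi_\hub\le e^{-0.9S/H}<e^{-6S_+/H}\le\Pi^3 .
\]

Transitions are deterministic and $q_0=0$, so induction gives $q_t\le q_{t+1}\le\bop q_t$. Put
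$y=q_T(\hub,\text{stay})$ and $u=q_T(\hub,\text{go})$, and suppose that $u\ge y$. By monotonicity
and \eqref{eq:corridor}, $q_t(+,\text{leave})\le u/2$ for $t\le T$. Let
$\bar v_t=\max\{q_t(+,\text{stay}),u/2\}$. A visit to $(+,\text{stay})$ multiplies $H-\bar v_t$ by
at least $1-\alpha_t/H$. Thus $H-\bar v_T\ge(H-u/2)\Pi$. Since $u\le\gamma\bar v_T$,
\[
u\,(1-\Pi/2)\le\gamma H(1-\Pi).
\]
On the other hand, $y\ge\rho H(1-\Pi_\hub)>\rho H(1-\Pi^3)$. We have
$(1+\Pi+\Pi^2)(1-\Pi/2)\ge1+\Pi/2$ and $\rho(1+\Pi/2)\ge\rho+4\rho\Delta\ge\gamma$. Hence
$y(1-\Pi/2)>\gamma H(1-\Pi)$, which contradicts $u\ge y$. So the greedy policy stays at the
hub.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\emph{Linear comparison.}
On the pairs $x_{-1},x_0,\dots,x_m,x_\pm$, run \eqref{eq:q} with the maximum replaced by the
action of $\pi^\circ$. Let $l_t$ and $l^0_t$ be the solutions started from $q^{\pi^\circ}$ and
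from $0$. By induction, $q_t\ge l^0_t$. We have $l_t(x_+)=H$, $l_t(x_-)=H/2$ and
$l_t(x_m)\ge H/4$. By \eqref{eq:corridor}, every leave action has $q_t\le H/4$. So induction also
gives $q_t\le l_t$ on $x_0,\dots,x_m,x_\pm$. Therefore
\[
q_T(x_{-1})-q_T(x_0)\ge l_T(x_{-1})-l_T(x_0)-\mathcal E,\qquad
\mathcal E=l_T(x_{-1})-l^0_T(x_{-1})\ge0 .
\]
Put $u^*=\frac34\gamma^{m+1}H$. Unrolling the linear recursion along the walkers gives
\[
l_T(x_0)=u^*+\frac{\gamma^{m+1}H}4\sum_tw_t\varsigma_t,\qquad
l_T(x_{-1})=u^*-\frac\varepsilon H+\frac{\gamma^{m+2}H}4\sum_tw'_t\varsigma_t .
\]
It also gives $\E\,\mathcal E\le H\,\E\gamma^{\nu}$, where $\nu$ is the number of moves of the
walker from $(x_{-1},T)$.

\emph{A hitting estimate.}
Let $x$ be one of the pairs above, let $I$ be an interval of times, and attach independent coins
with success probabilities $\vartheta_t$ to its times. A \emph{hit} is a visit to $x$ whose coin
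succeeds. Put $d_1=Dbd_0$. We claim that, from any state at the start of $I$,
\begin{equation}\label{eq:hit}
f:=\Pr(\text{no hit in }I)\le2^{\,1-d_1\sum_{t\in I}\vartheta_t/6}.
\end{equation}
From the hub, the trajectory follows the shortest path to $x$, of length $k\le m+2$, with
probability at least $d_1$. Discard the first $CH$ times of $I$, which lowers
$d_1\sum\vartheta_t$ by at most $1$. For each remaining $t$, consider the event that there is no
hit before $t-k$, that $S_{t-k}=\hub$, that the trajectory then follows the shortest path, and
that the coin at $t$ succeeds. These events are disjoint, and each has probability at least
$(f-1/4)d_1\vartheta_t$. Hence $f\le1/2$ if $d_1\sum_{t\in I}\vartheta_t\ge5$. Cutting a general
$I$ into pieces on which this sum lies in $[5,6]$ and using the Markov property proves
\eqref{eq:hit}.

\emph{The initial condition.}
Let $S=\sum_{t<T}\alpha_t=H\Sigma/d_0\ge8H$. Going backward from $T$, cut $m+2$ consecutive
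intervals on each of which $\sum\alpha_t\in[S/(8H),S/(4H)]$. The remaining initial interval has
$\sum\alpha_t\ge S/2$. If the $m+2$ intervals contain active visits to $x_{-1},x_0,\dots,x_m$
respectively, then the walker enters the initial interval in a room. Each active visit to its pair
there contributes a factor $\gamma$. Apply \eqref{eq:hit} with $\vartheta_t=\alpha_t$ to the
$m+2$ intervals, and with $\vartheta_t=\alpha_t/H$ to each room on the initial interval. For
large $D$, this and \eqref{eq:fast} give
\[
\E\,\mathcal E\le H(m+4)\,2^{\,1-Db\Sigma/48}\le6H^2e^{-80\Sigma}\le6H^2(8\varepsilon/H)^5 .
\]
This is at most $\varepsilon/(64H)$ when $c_0$ is small.\qed

\subsection{Proof of Lemma~\ref{lem:timing}}\label{app:timing}

Let $G_1<G_2<\cdots$ be the visits to $x_0$. For $0\le j<m$, the visits to $x_j$ are the times
$G_i+j$. Let $F_i$ indicate that $x_m$ is visited at time $G_i+m$. The gap $G_{i+1}-G_i$ is the
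sum of a geometric number of steps at the hub and a number $L_i$ of steps elsewhere. The pairs
$(L_i,F_i)$ are i.i.d., they are independent of the geometric variables, and $\E L_i\le CH$. Put
$G_0=0$, and let $L_0$ be the number of stays at $s_0$ before $G_1$.

These times can be generated as follows. Make each integer a \emph{candidate} independently with
probability $p$, and give it an independent label distributed as $(L_1,F_1)$. Let $G_{i+1}$ be the
first candidate larger than $G_i+L_i$, and let $(L_{i+1},F_{i+1})$ be its label. All other
candidates are \emph{rejected}.

Consider an ideal walker that ignores rejections. At $x_j$, it moves at an active time $t$ if
$t-j$ is a candidate, with flag $F=1$ required when $j=m$. The inspected integers $t-j$ strictly
decrease. So, given its history, it moves at time $t$ with probability $p\alpha_t$ if $j<m$, and
with probability $p\alpha_t/\sqrt H$ if $j=m$.

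Its first $m$ moves are thus the first $m$ successes of independent trials. The number of
successes in $[t,t')$ has mean $M(t)-M(t')$ and variance at most its mean. The increments of $M$
are at most $1$, and $M(0)-M(t')\ge3H$. By Chebyshev's inequality, the $m$th move occurs at a time
$t$ with $|M(t)-M(t')-m|\le B\sqrt H/2$, except with probability $C/B^2$. The ideal walker then
leaves $x_m$ before $M$ grows by another $B\sqrt H/2$, except with probability $e^{1-B/2}$.

The true walker coincides with the ideal one unless one of the at most $m+1$ candidates used is
rejected. A used candidate $k$ can be rejected in only two ways. Either $k\in[-m,L_0]$, and this
interval contains a candidate with probability at most $CpH$. Or some candidate $k'<k$ has a label
with $L\ge k-k'$. For fixed $k$, this has probability at most $p\,\E L_1$ and is independent of
whether $k$ is used. Hence the two walkers differ with probability at most
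$CpH^2=CDd_0H^{5/2}$. Taking $B$ large and $d_0H^{5/2}$ small proves the lemma.\qed

\section{Proofs in Section~\ref{sec:upper}}

\subsection{Auxiliary Lemmas}\label{app:aux}

We use four published results.
\begin{enumerate}
\item[(F1)] \citep{freedman} If a martingale $Y$ starts at zero, has increments bounded by $b$ and
has predictable quadratic variation $\langle Y\rangle$, then
$\Pr(|Y_n|\ge y,\ \langle Y\rangle_n\le v)\le2\exp(-y^2/(2v+2by))$. For $n\le T$, a union bound
over $v=b^2,2b^2,\dots,Tb^2$ gives $|Y_n|\le C(\sqrt{\langle Y\rangle_n\ell}+b\ell)$ with high
probability.
\item[(F2)] \citep{sakhanenko} Centered i.i.d.\ variables $\psi_1,\dots,\psi_T$ with
$|\psi_i|\le H$ and variance $\sigma^2$ can be coupled with a standard Brownian motion
$\mathsf B$ so that
$\E\exp\bigl(\frac cH\max_{i\le T}|\psi_1+\dots+\psi_i-\sigma\mathsf B(i)|\bigr)\le1+\sqrt T$.
\item[(F3)] \citep{ledoux} If a measurable functional of Brownian motion satisfies
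$|F(B+f)-F(B)|\le A(\int|\dot f|_2^2)^{1/2}$ for all Cameron--Martin paths $f$, then
$\Pr(|F-\E F|>y)\le2\exp(-y^2/(2A^2))$.
\item[(F4)] \citep{levin} After $k\tmix$ steps, the total variation distance to $d_\mu$ is at most
$2^{-k}$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] \citep{williams} If $\pi$ is greedy for $q$, then $\Loss(\pi)\le2H\norm{R(q)}$.
\item[(ii)] For any $q,q'$ there is a randomized policy $\pi$, measurable in $(q,q')$, with
$\bop q-\bop q'=\gamma P_\pi(q-q')$.
\item[(iii)] There is $W\in[0,2H^2]^\fX$ such that $W\ge\sigma^2+\gamma P_\pi W$ for every $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By contraction, $\norm{q-q^*}$ and $\norm{q-q^\pi}$ are both at most $H\norm{R(q)}$.

(ii) At each state, $\max_aq-\max_aq'$ lies between the values of $q-q'$ at the two greedy
actions. Mix these two actions.

(iii) Let $f=H-q^*$ and $\underline f=H-V^*$, so that $0\le\underline f(s)\le f(s,a)\le H$ and
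$f=1-r+\gamma P\underline f$. Then
\[
\sigma^2=\gamma^2P\underline f^2-(f-(1-r))^2\le\gamma P_\pi f^2-f^2+2H .
\]
Take $W=2H^2-f^2$.
\end{proof}

\begin{lemma}\label{lem:prop}
\begin{enumerate}
\item[(i)] Let $y,e,F$ be continuous paths with
$\mathrm de=\Lambda(R(y+e)-R(y))\dd u+\mathrm dF$. Let
$\mathrm d\xi=-\Lambda\xi\dd u+\mathrm dF$ with $\xi(s)=0$. Then, for $u\ge s$,
\[
\norm{e(u)}\le\exp(-(u-s)/H)\,\norm{e(s)}+H\sup_{[s,u]}\norm\xi .
\]
\item[(ii)] For fixed $s\le u$, with high probability,
$\norm{z(u)-\E[z(u)\mid z(s)]}\le CH(\ell\sup_{[s,u]}a)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a measurable family of policies, let $\Psi(u,v)$ be the propagator of the linear equation
$\dot w=\Lambda(\gamma P_{\pi_u}-I)w$. It is nonnegative, and its row sums are at most
$\exp(-(u-v)/H)$ because $\lambda\ge1$. Apply the identity
$\partial_v\Psi(u,v)=\Psi(u,v)\Lambda(I-\gamma P_{\pi_v})$ to the vectors $H\one$ and $W$, and
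integrate. This gives
\begin{equation}\label{eq:occupation}
\int_s^u\Psi(u,v)\Lambda\one\dd v\le H,\qquad\int_s^u\Psi(u,v)\Lambda\sigma^2\dd v\le2H^2 .
\end{equation}

(i) By Lemma~\ref{lem:basic}(ii), $w=e-\xi$ solves
$\dot w=\Lambda(\gamma P_{\pi_u}-I)w+\Lambda\gamma P_{\pi_u}\xi$ for some policies $\pi_u$. Use
variation of constants, \eqref{eq:occupation} and $\gamma H+1=H$.

(ii) Fix $z(s)$ and add a Cameron--Martin path $f$ to $B$. By Lemma~\ref{lem:basic}(ii), $z(u)$
changes by $\int_s^u\Psi(u,v)\sqrt{a(v)}\,\mathsf S\dot f(v)\dd v$ for some family of policies.
The entries of $\Psi$ lie in $[0,1]$, and $g\le1$. So, by the Cauchy--Schwarz inequality and
\eqref{eq:occupation}, each coordinate changes by at most $(2H^2\sup a\int|\dot f|_2^2)^{1/2}$.
Apply (F3).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

Every process below solves a stochastic differential equation with additive noise. Its noise
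coefficient, its drift at zero and the Lipschitz constant of its drift are at most $CT$. By
Gronwall's inequality and the reflection principle, with high probability it moves by at most
$CT^{-8}(1+\norm y)$ between consecutive points of $\grid$, where $y$ is its value at the first
point. The bounds below keep these values under $CT^2$. So it suffices to prove the probabilistic
bounds at the polynomially many points of $\grid$. For $\xi^{s,\theta}$, we apply this remark
after dividing each coordinate by $\sigma(x)$; coordinates with $\sigma(x)=0$ vanish.

(i) Let $\mathrm d\xi^0=-\Lambda\xi^0\dd u+\sqrt a\,\mathsf S\dd B$ with $\xi^0(-n_J)=0$. Since
$a(v)\le(1+|u-v|)a(u)$ and $\lambda\ge1$, the Gaussian variable $\xi^0(u,x)$ has variance at most
$a(u)\sigma^2(x)$. So $\norm{\xi^0(u)}\le CH\sqrt{a(u)\ell}$ with high probability. Apply
Lemma~\ref{lem:prop}(i) with $y=q^*$.

(ii) The process $y=z-\xi^0$ solves $\dot y=\Lambda(\bop z-y)$. Integrating over $[u-1,u]$ gives,
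in each coordinate,
\[
(1-e^{-\lambda})(\bop z(u)-y(u))=e^{-\lambda}(y(u)-y(u-1))
+\int_{u-1}^u\lambda e^{-\lambda(u-v)}(\bop z(u)-\bop z(v))\dd v .
\]
The claim follows because $\lambda\ge1$, $h_j\ge1$ and $\norm{\xi^0}\le C\phi_j$ on $[-n_j,n_j]$.

(iii) On $[-2n_j,2n_j]$ we have $a\le3a_0n_j$. Given $z(s)$, the vectors $z^{s,\theta}(v)$ and
$z(v_\theta)$ have the same law, by Brownian scaling. By Lemma~\ref{lem:prop}(ii), both are within
$C\phi_j$ of their common conditional mean.

For the second bound, let $v'\in[s,v]$. Then
\[
\bigl|\sqrt{(1+\theta)a(v'_\theta)}-\sqrt{a(v')}\bigr|
\le\sqrt{a_0}\Bigl(|\theta|\sqrt{3n_j}+\frac{5h_j}{\sqrt{K+|v'|}}\Bigr),\qquad
\frac1{K+|v'|}\le\frac{1+v-v'}{K+|v|}.
\]
Integrate the square of the first bound against $\sigma^2(x)\lambda(x)e^{-\lambda(x)(v-v')}$. This
shows that the Gaussian variable $\xi^{s,\theta}(v,x)$ has variance at most
$Ca_0\sigma^2(x)(\theta^2n_j+h_j^2/(K+|v|))$. A Gaussian tail bound completes the proof.\qed

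\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

\emph{Step 1: time change.}
For real $t\le T$, put
\[
\alpha(t)=\frac{K\ln T}{d_0}\,T^{-t/T},\qquad u(t)=-d_0\int_t^T\alpha,\qquad N=\frac1{a_0U},\qquad
\tau=\tmix\lceil2\log_2T\rceil .
\]
Then $\alpha(t)=a_0(K+|u(t)|)$. By \eqref{eq:burn}, we have $N\le d_0T$, and $N/(\tau\ell)$ is as
large as we wish. Let $t_0$ be the first integer with $\alpha(t_0)\le1/N$. Then $t_0\ge T/2$,
$|u(t_0)|\ge6H\ell$, and $\alpha(t)=a(u(t))$ on $[t_0,T]$.

\emph{Step 2: visit counts.}
Fix a pair $x$ and write $I_k=\one\{X_k=x\}$. Let $y_k$ be a function of $X_0,\dots,X_{k-\tau}$
with $|y_k|\le b$. With high probability, every interval $\mathcal I\subset[\tau,T]$ satisfies
\begin{equation}\label{eq:mix}
\Bigl|\sum_{k\in\mathcal I}(I_k-d_\mu(x))y_k\Bigr|
\le C\Bigl(\max_{k\in\mathcal I}|y_k|\sqrt{d_\mu(x)|\mathcal I|\tau\ell}+b\tau\ell\Bigr).
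\end{equation}
Indeed, by (F4) the conditional mean of $I_k$ given $X_0,\dots,X_{k-\tau}$ is within $T^{-2}$ of
$d_\mu(x)$. Apply (F1) on each residue class modulo $\tau$, and sum the classes using the
Cauchy--Schwarz inequality.

Taking $y_k=1$ shows that $|\hat d_k(x)/d_\mu(x)-1|\le C\sqrt{\tau\ell/N}$ for $k\ge T/4$. So,
under either learning rate and for $k\ge t_0-\tau$,
\begin{equation}\label{eq:chi}
\alpha_k\le\frac4N,\qquad
|\chi_k-1|\le C\sqrt{\frac{\tau\ell}N},\qquad\text{where }
\chi_k=\frac{\alpha_k}{g(X_k)\int_k^{k+1}\alpha}.
\end{equation}
Note that $\chi_k$ is a function of $X_0,\dots,X_k$.

For each pair $x$, cut $[t_0,T]$ into \emph{$x$-blocks} of length $\lceil N/d_\mu(x)\rceil$, the
last one possibly shorter. By \eqref{eq:mix}, each $x$-block contains at most $CN$ visits to $x$.
In any subinterval $\mathcal I$ of the block, the number of visits is within $C\sqrt{N\tau\ell}$
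of $d_\mu(x)|\mathcal I|$.

\emph{Step 3: the coupling.}
Let $\psi_k=\gamma(V^*(S_{k+1})-PV^*(X_k))$. For each pair $x$ and each $x$-block, independently,
draw a list of $T$ i.i.d.\ successor states from $P(\cdot|x)$. By (F2), couple the corresponding
values of $\psi$ with a Brownian motion $\mathsf B$. Generate the trajectory by using the $i$th
state of the list at the $i$th visit to $x$ in the block. Actions, and transitions before $t_0$,
use independent randomness. Each entry is used at most once and is selected using only the past,
so the trajectory has the correct law.

In the $x$-block that starts at $t_*$, define
$\tilde B(t,x)-\tilde B(t_*,x)=\mathsf B(d_\mu(x)(t-t_*))/\sqrt{d_\mu(x)}$. The blocks are
deterministic, so $\tilde B$ is a standard Brownian motion in $\mathbb R^\fX$. With high
probability, $|\mathsf B(i)-\mathsf B(i')|\le C\sqrt{\ell(1+|i-i'|)}$ for all real
$i,i'\in[0,T]$. Combine this with (F2) and Step 2. For all $t$ in the block, we get
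\begin{equation}\label{eq:kmt}
\Bigl|\sum_{t_*\le k<t}I_k\psi_k-\sqrt{d_\mu(x)}\,\sigma(x)\bigl(\tilde B(t,x)-\tilde B(t_*,x)\bigr)\Bigr|
\le CH\sqrt\ell\,(N\tau\ell)^{1/4}.
\end{equation}
Define $B$ on $[u(t_0),0]$ by $\mathrm dB(u(t))=\sqrt{d_0\alpha(t)}\dd\tilde B(t)$, and extend it
with independent increments. In each coordinate, \eqref{eq:sde} becomes
\[
\mathrm dz=g\,\alpha(t)\bigl[d_\mu R(z)\dd t+\mathrm d\tilde Y\bigr],\qquad
\tilde Y=\sqrt{d_\mu}\,\sigma\tilde B .
\]

\emph{Step 4: the noise of the algorithm.}
On $[k,k+1]$, interpolate from $q_k$ to $q_{k+1}$ at a speed proportional to $\alpha(t)$. Define
$Y$ by $\mathrm dq=g\,\alpha(t)[d_\mu R(q)\dd t+\mathrm dY]$. Let $\psi'_k$ be defined like
$\psi_k$, with $\max_aq_k(\cdot,a)-V^*$ in place of $V^*$. In coordinate $x$,
\begin{align*}
Y(k+1)-Y(k)-I_k\psi_k={}&I_k\bigl[(\chi_k-1)\psi_k+\chi_k\psi'_k\bigr]+I_k(\chi_k-1)R(q_k)\\
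&+(I_k-d_\mu(x))R(q_{k-\tau})+\mathrm{rem}_k .
\end{align*}
Each step changes $q$ by at most $4H/N$, so $|\mathrm{rem}_k|\le C(I_k+d_\mu(x))\tau H/N$.

Sum this identity over a subinterval of an $x$-block. Let $E$ bound $\norm{q_k-q^*}$ on that
subinterval and on the preceding $\tau$ steps. Then $|\psi'_k|$ and $\norm{R(q_k)}$ are at most
$2E$ there. The first term is a martingale difference. We apply (F1) to it after truncating
$\chi_k$ at $2$, which changes nothing when \eqref{eq:chi} holds. The second term is bounded by
\eqref{eq:chi}, and the third by \eqref{eq:mix}. With high probability, for all such subintervals,
the four sums total at most
\begin{equation}\label{eq:block}
C\bigl(E\sqrt{N\tau\ell}+H\tau\ell\bigr)
\end{equation}
in absolute value. A fraction of a step contributes at most $CH$.

\emph{Step 5: propagation.}
Suppose that, after some time $t_1\ge t_0$, coordinate $x$ of a continuous path $F$ oscillates by
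at most $A$ in each $x$-block. The forcing $g\alpha\dd F$ produces in Lemma~\ref{lem:prop}(i) the
filtered value
\[
\xi(t,x)=\int_{t_1}^t\kappa(t')\dd F(t',x),\qquad
\kappa(t')=g(x)\alpha(t')\exp\Bigl(-g(x)d_\mu(x)\int_{t'}^t\alpha\Bigr).
\]
The weight $\kappa$ is nondecreasing, because $gd_\mu\alpha\ge d_0a_0=(\ln T)/T$. Also
$\kappa\le1/N$ and $\int\kappa\le1/d_\mu(x)$. So the values of $\kappa$ at the right ends of the
blocks, cut off at $t$, sum to at most $3/N$. Integration by parts in each block gives
$|\xi|\le6A/N$. We use this twice.

First compare $q$ with $q^*$ from time $t_0$, with $F=Y$. The path $\tilde Y$ oscillates by at
most $CH\sqrt{N\ell}$ in a block. By \eqref{eq:kmt}, and by \eqref{eq:block} with $E=H$, we may
take $A=CH\sqrt{N\tau\ell}$. Lemma~\ref{lem:prop}(i) gives
\[
\norm{q_k-q^*}\le CH^2\sqrt{\tau\ell/N}\qquad\text{whenever }|u(k)|\le4H\ell .
\]

Next compare $q$ with $z$, with $F=Y-\tilde Y$, from the first integer $t_1$ with
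$|u(t_1)|\le3H\ell$. We have $|u(t_1)|\ge2H\ell$ and $|u(t_1-\tau)|\le4H\ell$. So the last display
bounds $E$ in \eqref{eq:block}, and we may take
$A=C(H^2\tau\ell+H\sqrt\ell(N\tau\ell)^{1/4})$. By Lemma~\ref{lem:good}(i), the initial
difference is at most $CH$. Since $1/N\le8H\ell^2/(d_0T)$ and $\tau\le C\tmix\ell$,
\[
\norm{q_T-z(0)}\le C\Bigl(\frac H{T^2}+\frac{H^4\tmix\ell^4}{d_0T}
+\frac{H^{11/4}\tmix^{1/4}\ell^{5/2}}{(d_0T)^{3/4}}\Bigr).
\]
By \eqref{eq:burn}, each term is at most $CH\ell^4/\sqrt{d_0T}$.\qed

\end{document}
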